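# Convergence of regularized constraint aggregation by a linear recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson's regularized constraint aggregation method minimizes a convex function over a compact convex set subject to consistent linear inequalities. He proved that its iterates approach the optimal set whenever the proximal parameters tend to zero and have an infinite sum. We give a simpler proof under the same hypotheses. Compactness provides a quadratic error bound that holds up to an arbitrary $\varepsilon>0$, and the squared distance to the optimal set, minus $\varepsilon$, then obeys a linear recursion. No classification of iterations, subsequence or lemma on numerical sequences is needed. We also give short proofs of his rate estimates for 1-regular problems, with his constants. In particular, the $O(1/k)$ estimate for parameters $s/(k+p)$ is obtained without first estimating the distance to the feasible set.

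**Key words:** constraint aggregation, proximal point method, penalty function, error bound, weak sharp minimum.

## 1 Introduction

Consider the convex program

$$\min_{x\in X} f(x) \tag{1}$$

subject to

$$Ax\le b. \tag{2}$$

Throughout, $f:\mathbf R^n\to\mathbf R$ is convex, $X$ is convex and compact, $A$ is an $m\times n$ matrix, and some point of $X$ satisfies (2).

For large $m$, Ermoliev, Kryazhimskii and Ruszczyński [1] proposed to keep just one inequality per iteration: the sum of the rows of (2), weighted by their current violations. Davidson [2] combined this with a proximal step and obtained the *regularized constraint aggregation method* (RCAM). His basic theorem [2, Section 2.2] says that, for vanishing nonsummable parameters, the distance from the iterates to the optimal set tends to zero. It needs no constraint qualification. Under error bounds and further conditions on the parameters, he also proved convergence to a single point and two rate estimates [2, Theorems 1–3].

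The difficulty is that the iterates may be infeasible. Their objective values can lie below the optimum, so the distance to the optimal set can increase. The proof in [2] uses an auxiliary sequence to split the iterations into two classes. It analyses the limit points of one class and passes to the whole trajectory by an inequality of Wasan.

The same difficulty arises in the hierarchical minimization methods of Cabot [3] and Solodov [4], which allow unbounded domains; see the discussion in [5]. Cabot's argument, as presented in [6], distinguishes cases according to how often the objective falls below the optimum and follows the last index at which it did so. I know of no shorter published proof for RCAM than that of [2], although I have not seen the text of its semi-infinite sequel [7].

Here the difficulty is removed before the trajectory is considered. We bound the squared distance to the optimal set, on all of $X$, by $\varepsilon$ plus a multiple of a penalized optimality gap. All sufficiently late iterations then satisfy one linear inequality, which can be solved explicitly.

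The ingredients are old. The one-step estimate in our Lemma is Davidson's, and we prove it again in full. Adding a large multiple of a nonnegative function to extend a strict inequality from its zero set to a compact set is the device behind the Finsler–Debreu lemma [8]. Deducing general convergence results from results under growth conditions is the theme of Grimmer [9]. The contribution of this note is the shorter route from the one-step estimate to the theorems.

Section 2 defines the method and contains the entire proof of the convergence theorem. Section 3 introduces regularity and, for completeness, treats convergence to a point. Section 4 derives the two rate estimates.

## 2 The regularized aggregation method

### 2.1 The algorithm

Let $\mathcal X$, $\mathcal X^*$ and $f_*$ be the feasible set, the optimal set and the optimal value of (1)–(2). Since $f$ is continuous, both sets are nonempty and compact. We write $\rho(x,S)$ for the Euclidean distance from $x$ to $S$, $u_+$ for the componentwise positive part of $u$, and

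$$r(x)=|(Ax-b)_+|.$$

The symbol $|A|$ denotes the operator norm. If $A=0$, any positive number may be used in its place.

Given $x^0\in X$ and numbers $\tau_k\ge0$, RCAM computes

$$x^{k+1}=\arg\min\Big\{\tau_kf(x)+\tfrac12|x-x^k|^2:\ x\in X,\ \langle (Ax^k-b)_+,\,Ax-b\rangle\le0\Big\}. \tag{3}$$

The admissible set in (3) is convex and compact and contains $\mathcal X$, so the minimizer exists and is unique. Put

$$\rho_k=\rho(x^k,\mathcal X^*),\qquad d_k=\rho(x^k,\mathcal X).$$

### 2.2 Proof of convergence

The following estimate combines the inequalities behind (7) and (8) of [2].

**Lemma.** *For every $k$ and every $z\in\mathcal X$,*

$$|x^{k+1}-z|^2+2\tau_k\big(f(x^{k+1})-f(z)\big)+\frac{r^2(x^k)+r^2(x^{k+1})}{|A|^2}\le|x^k-z|^2. \tag{4}$$

**Proof.** The objective in (3) is strongly convex with modulus 1. Its value at the admissible point $z$ therefore exceeds its minimum by at least $\frac12|z-x^{k+1}|^2$. This is (4) with $|x^{k+1}-x^k|^2$ in place of the fraction.

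Let $u=Ax^k-b$ and $v=Ax^{k+1}-b$. We have $v\le v-u+u_+$ componentwise, and $\langle u_+,v\rangle\le0$ by (3). Hence

$$|v_+|^2\le|v-u+u_+|^2=|v-u|^2+2\langle u_+,v\rangle-|u_+|^2\le|A|^2|x^{k+1}-x^k|^2-|u_+|^2.$$

So the fraction is at most $|x^{k+1}-x^k|^2$. ∎

Taking for $z$ the optimal point nearest to $x^k$ gives

$$\rho_k^2-\rho_{k+1}^2\ \ge\ 2\tau_k\big(f(x^{k+1})-f_*\big)+\frac{r^2(x^{k+1})}{|A|^2}. \tag{5}$$

**Theorem 1** ([2, Section 2.2]). *If $\tau_k\to0$ and $\sum_k\tau_k=\infty$, then $\rho(x^k,\mathcal X^*)\to0$.*

**Proof.** Fix $\varepsilon>0$. We claim that there are $\lambda,M>0$ such that

$$\rho^2(x,\mathcal X^*)-\varepsilon<\lambda\big[f(x)-f_*+Mr^2(x)\big]\qquad\text{for all }x\in X. \tag{6}$$

On $\mathcal X$ we have $r=0$ and $f\ge f_*$, so the subsets of $\mathcal X$ on which the inequality holds are relatively open and increase with $\lambda$. They cover $\mathcal X$, because the left side is negative at optimal points and $f>f_*$ at the others. By compactness, one $\lambda$ works on all of $\mathcal X$.

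With this $\lambda$ fixed, the subsets of $X$ on which the inequality holds are relatively open and increase with $M$. They cover $X$, because they contain $\mathcal X$ and $r>0$ on $X\setminus\mathcal X$. So one $M$ works on all of $X$, which proves (6).

Choose $K$ such that $2M\tau_k\le|A|^{-2}$ for $k\ge K$. For these $k$, (5) and (6) give

$$\rho_k^2-\rho_{k+1}^2\ \ge\ 2\tau_k\big[f(x^{k+1})-f_*+Mr^2(x^{k+1})\big]\ \ge\ \frac{2\tau_k}{\lambda}\,(\rho_{k+1}^2-\varepsilon),$$

that is,

$$\rho_{k+1}^2-\varepsilon\le\frac{\rho_k^2-\varepsilon}{1+2\tau_k/\lambda}.$$

The denominators are positive, so this can be iterated whatever the signs of the numerators:

$$\rho_t^2\le\varepsilon+\frac{\rho_K^2}{\prod_{k=K}^{t-1}(1+2\tau_k/\lambda)},\qquad t\ge K.$$

The product tends to infinity since $\sum\tau_k=\infty$. Thus $\limsup\rho_t^2\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 3 Regular problems

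From now on $L$ is a Lipschitz constant of $f$ on $X$. We use the terminology of [2], with $\alpha\ge1$.

**Definition 1.** *The set $\mathcal X$ is $\alpha$-regular with constant $l_1>0$ if $r(x)\ge l_1\rho^\alpha(x,\mathcal X)$ on $X$.*

**Definition 2.** *Problem (1)–(2) is $\alpha$-regular with constant $l_2>0$ if $f(x)-f_*\ge l_2\rho^\alpha(x,\mathcal X^*)$ on $\mathcal X$.*

For $\alpha=1$, the second property says that $\mathcal X^*$ is a set of weak sharp minima [10]. The next result follows from Theorem 1 by Davidson's own argument, which we include so that all his numbered theorems are covered.

**Theorem 2** ([2, Theorem 1]). *Suppose that $\mathcal X$ is $\alpha$-regular, $\sum\tau_k=\infty$ and $\sum\tau_k^{2\alpha/(2\alpha-1)}<\infty$. Then $x^k$ converges to a point of $\mathcal X^*$.*

**Proof.** Let $z$ be a limit point of the trajectory. It is optimal by Theorem 1. Since $f(x^{k+1})\ge f_*-Ld_{k+1}$, inequality (4) gives

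$$|x^{k+1}-z|^2-|x^k-z|^2\le2L\tau_kd_{k+1}-\frac{l_1^2}{|A|^2}\,d_{k+1}^{2\alpha}.$$

The right side is positive only if $d_{k+1}^{2\alpha-1}<2L|A|^2\tau_k/l_1^2$. It is therefore at most $c\,\tau_k^{2\alpha/(2\alpha-1)}$, with $c$ independent of $k$. For every $N$, summation yields

$$\limsup_{t\to\infty}|x^t-z|^2\le|x^N-z|^2+c\sum_{k\ge N}\tau_k^{2\alpha/(2\alpha-1)}.$$

Let $N\to\infty$ along indices for which $x^N\to z$. ∎

## 4 Rates of convergence

In this section $\mathcal X$ is 1-regular, and

$$C=\frac{4L|A|^2}{l_1^2}.$$

Theorems 3 and 4 are proved independently of each other. Each requires that $\tau_k$ not decrease too quickly from some index $K$ on. Such a $K$ exists whenever $\liminf\tau_{k+1}/\tau_k\ge1$, and so in particular under condition (15) of [2].

### 4.1 Distance to the feasible set

If $X=\mathcal X$, then $d_k=0$ for all $k$. Otherwise $l_1\le|A|$, because $r(x)\le|A|\rho(x,\mathcal X)$, and we put

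$$\kappa=1-\frac{l_1^2}{|A|^2}\in[0,1),\qquad q=\Big(\frac{1+\kappa}{2}\Big)^{1/2}<1.$$

**Theorem 3** ([2, Theorem 2]). *Suppose that $\mathcal X\ne X$ is 1-regular and that $\tau_{k+1}\ge q\tau_k$ for $k\ge K$. Then*

$$d_t\le\max\big[C\tau_t,\ q^{\,t-K}d_K\big],\qquad t\ge K.$$

**Proof.** Let $z$ be the feasible point nearest to $x^k$, and let $w=|x^{k+1}-z|$. By (4) and $r(x^k)\ge l_1d_k$,

$$w^2\le\kappa d_k^2+2L\tau_kw=\kappa d_k^2+\frac{1-\kappa}{2}\,C\tau_kw\le q^2\big(\max[d_k,\ C\tau_k,\ w]\big)^2. \tag{7}$$

Since $q<1$, the entry $w$ can be deleted from the maximum. Thus

$$d_{k+1}\le w\le q\max[d_k,\ C\tau_k]. \tag{8}$$

The assertion follows by induction, using $q\tau_k\le\tau_{k+1}$. ∎

For a system of inequalities ($f\equiv0$, $L=0$), the first inequality in (7) gives the linear rate $d_{k+1}^2\le\kappa d_k^2$ of [2, Section 4].

### 4.2 Distance to the optimal set

When the problem is also 1-regular, we replace (6) by an explicit inequality, an instance of the classical exact penalty principle (compare [11, Proposition 2.4.3]). Put

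$$G=\frac{(L+l_2)|A|}{l_1}.$$

**Theorem 4.** *Suppose that $\mathcal X$ and problem (1)–(2) are 1-regular. Let $B\ge l_2+G^2/l_2$, and suppose that*

$$\tau_{k+1}\ge\Big(1-\frac{l_2}{2B}\Big)\tau_k\qquad\text{for }k\ge K. \tag{9}$$

*Then*

$$\rho_t\le\max\Big[B\tau_t,\ \rho_K-\frac{l_2}{2}\sum_{k=K}^{t-1}\tau_k\Big],\qquad t\ge K.$$

*In particular, if $\sum\tau_k=\infty$, then $\rho_t\le B\tau_t$ for all large $t$.*

**Proof.** Let $x\in X$ and let $y$ be the nearest feasible point. Then

$$f(x)-f_*\ge l_2\rho(y,\mathcal X^*)-L|x-y|\ge l_2\rho(x,\mathcal X^*)-(L+l_2)|x-y|\ge l_2\rho(x,\mathcal X^*)-G\,\frac{r(x)}{|A|}.$$

Insert this in (5) and write $h=r(x^{k+1})/|A|$:

$$\rho_{k+1}^2+2l_2\tau_k\rho_{k+1}\le\rho_k^2+2G\tau_kh-h^2\le\rho_k^2+G^2\tau_k^2.$$

Add $l_2^2\tau_k^2$ to both sides. With $R=\max[\rho_k,B\tau_k]$, we get

$$(\rho_{k+1}+l_2\tau_k)^2\le\rho_k^2+l_2B\tau_k^2\le R^2+l_2\tau_kR\le\big(R+\tfrac12l_2\tau_k\big)^2.$$

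Taking square roots,

$$\rho_{k+1}\le\max[\rho_k,\ B\tau_k]-\tfrac12l_2\tau_k. \tag{10}$$

Condition (9) says that $B\tau_k-\frac12l_2\tau_k\le B\tau_{k+1}$, so the assertion follows by induction. ∎

For $\tau_k=s/(k+p)$, this gives $\rho_k=O(1/k)$ for all $s,p>0$, whereas [2] takes $s$ and $p$ sufficiently large. It remains to check that the constant and the starting index of [2] are also recovered. The condition on $p$ below is one of the two imposed there, and the bound is formula (23) of [2] with $\gamma=2l_2$.

**Corollary** ([2, Theorem 3]). *Suppose that $\mathcal X$ and problem (1)–(2) are 1-regular. Let $\tau_k=s/(k+p)$ with $s,p>0$, where*

$$\frac{p^2}{(1+p)^2}\ge1-\frac{l_2^2}{\beta},\qquad \beta=\max\big[l_2^2,\ (L+l_2)C+L^2\big].$$

*There is an index $K_1$, depending only on $l_1/|A|$, such that for all sufficiently large $s$,*

$$\rho_k\le\frac{\beta s}{l_2(k+p)},\qquad k\ge K_1.$$

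*If $l_2\le L$, one may take $K_1=1$.*

**Proof.** Put $B=\beta/l_2$. The inequality $\rho_k\le B\tau_k$ holds at $k=K_1$ once $s\ge(K_1+p)\operatorname{diam}(X)/B$. We show that it passes from $k$ to $k+1$ for $k\ge K_1$.

Suppose $l_2\le L$. Then $G^2+l_2^2\le\frac12(L+l_2)C+L^2\le\beta$, so $B$ is allowed in Theorem 4. For $k\ge1$,

$$1-\frac{\tau_{k+1}}{\tau_k}\le\frac1{p+2}\le\frac{2p+1}{2(p+1)^2}\le\frac{l_2^2}{2\beta}=\frac{l_2}{2B}.$$

Hence (9) holds with $K=1$, and (10) gives the induction step.

The case $l_2>L$ is degenerate. On $\mathcal X$ we have $l_2\rho(x,\mathcal X^*)\le f(x)-f_*\le L\rho(x,\mathcal X^*)$, so $\mathcal X^*=\mathcal X$ and $\rho_k=d_k$. If $X=\mathcal X$, there is nothing to prove. Otherwise take $K_1=\lceil q/(1-q)\rceil$, so that $\tau_{k+1}/\tau_k\ge k/(k+1)\ge q$ for $k\ge K_1$. Since $B\ge C$, (8) gives the induction step. ∎

**Remark.** The order $1/k$ cannot be improved for these parameters. Take $X=[-1,1]$, $f(x)=-x$, the constraint $x\le0$, and $x^0=0$. Both regularity conditions hold with $l_1=l_2=1$. For $0<\tau_k\le1$, the iterates are $x^{2j}=0$ and $x^{2j+1}=\tau_{2j}$.

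## 5 Conclusions

The convergence of RCAM follows from two inequalities: the one-step estimate (5) and the approximate error bound (6), which does not involve the algorithm. The condition $\tau_k\to0$ lets the residual term in (5) pay for any fixed penalty $M$. The condition $\sum\tau_k=\infty$ removes the initial error from the resulting recursion.

In the 1-regular case, an exact penalty takes the place of (6), and completing a square gives the rate. This replaces three steps of [2]: the comparison with an auxiliary projection, the preliminary feasibility rate, and the lemma on quadratic recursions.
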